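\documentclass[11pt,fleqn]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{assumption}[lemma]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE \bf Rigidity of Kron Reduction\\ on Critical Circular Planar Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nonlinear network is Kron reducible if its behavior at the boundary nodes is reproduced exactly by a network without interior nodes. This paper determines the Kron reducible networks on critical circular planar graphs for two classes of conductance functions. If these functions are continuously differentiable, with slopes between two positive constants, then the network is Kron reducible if and only if every edge meeting an interior node is affine. If they are analytic and odd, with positive slope at zero, then the same holds for reducibility near the rest state, except for one explicit family of stars with three edges.
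\end{abstract}

\section{Introduction}
\label{sec1}
A physical network is often accessible only through some of its nodes (the `boundary' nodes), while no external current enters at the others (the `central' nodes). For linear resistors the central nodes can always be removed: there is a network on the boundary nodes alone that draws the same currents for all boundary potentials. This is \emph{Kron reduction} \cite{kron,doerfler}. Van der Schaft, Besselink and Huijzer \cite{sbh} considered the same operation for edges with monotone \emph{nonlinear} conductance functions. Under two regularity assumptions they obtained a reduced nonlinear network whenever the reduced graph has no cycles. In the presence of cycles their result needs additional integrability conditions, and they asked for checkable conditions under which these hold. Cycles appear as soon as three boundary nodes are attached to one connected set of central nodes. So for most graphs the basic question remains: \emph{which} nonlinear networks can be Kron reduced?

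The difficulty is that the nonlinearities of different edges can combine in special ways. There are reducible stars with three nonlinear edges, reducible bridges containing an arbitrary nonlinear edge, and reducible networks with any number of boundary nodes in which no edge is affine; see Section \ref{sec3}. A complete answer for a given graph has to account for all such coincidences.

The present paper answers the question, for two classes of conductance functions, on all \emph{critical circular planar} graphs. These are the graphs that can be drawn in a disc with the boundary nodes on the circle, and whose linear conductances are determined by boundary measurements. Every linear circular planar network is equivalent to one on such a graph \cite{cgv,cim}. Examples are trees without nodes of degree two, with the leaves as boundary nodes, and rectangular grids whose rows and columns end in boundary nodes of degree one \cite{cm}. On these graphs we prove the following.
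\begin{itemize}
\item Let the conductance functions be $C^1$ on $\mR$, with slopes between two positive constants. Then the network is Kron reducible if and only if all edges meeting a central node are affine (Theorem \ref{theoremone}).
\item Let the conductance functions be analytic near zero, with $g(0)=g''(0)=0<g'(0)$. Then the same criterion decides reducibility near the rest state, apart from an explicit family of stars with three edges (Theorem \ref{theoremtwo}).
\end{itemize}
Neither result makes a genericity assumption. The reduced network need not be planar, and its edges may carry arbitrary functions.

Section \ref{sec2} recalls the linear theory, adds two lemmas to it, and then derives the two theorems. Section \ref{sec3} applies them to resistor and memristor networks, and shows by examples that criticality and the lower bound on the slopes cannot be omitted. Section \ref{sec4} lists what remains open.

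\begin{remark}
The closest earlier work concerns a single central node of degree three. Adler \cite{adler}, in a study of integrable lattice equations, solved a functional equation that amounts to the local star--triangle problem. A monotone solution, given by the circle pattern functional of \cite{bobspr}, appears in \cite{bms}; see \cite{bobsur} for further star--triangle relations. The exceptional stars of Theorem \ref{theoremtwo} are therefore not new. The new assertion is that no larger exceptions exist. Klimm, Pfetsch, Raber and Skutella \cite{klimm} and Chen \cite{chen} construct power-law networks with three boundary nodes that have no small equivalent with the \emph{same} power law. Here the reduced edges are unrestricted, and every network in the stated classes is decided. Johnson \cite{johnson} proved that bijective nonlinear conductance functions vanishing at zero can be recovered from boundary data on a critical circular planar graph. We only use the linear version of that result.
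\end{remark}

\section{Kron reducible planar networks}
\label{sec2}
\subsection{Brief recall of linear planar networks}
Let $\Gamma$ be a connected directed graph with incidence matrix $D$ and boundary nodes $1,\cdots,n$, where $n\geq 2$. For a vector $c=(c_e)$ of positive conductances let $L=D\diag(c)D^\top$, and let $\Lambda(c)$ be the Schur complement of $L$ with respect to its central block $L_{CC}$. The conductances of the Kron reduced network are $w_{ij}:=-\Lambda_{ij}$, $i\neq j$.

Let $\be_j$ be the $j$-th unit vector. Denote by $\phi_j$ the vector of all node potentials when the boundary potentials are $\be_j$ and the nodal currents at the central nodes are zero. For boundary potentials $z\in\mR^n$ the voltage across the edge $e$ is $\ell_e^\top z$, where $\ell_e\in\mR^n$ has entries $\ell_e(j):=(D^\top\phi_j)_e$. These entries sum to zero. Since $z^\top\Lambda z$ is the minimal dissipated power,
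\begin{equation}
\label{dLambda}
\frac{\partial \Lambda}{\partial c_e}=\ell_e\ell_e^\top .
\end{equation}

The graph is \emph{circular planar} if it is drawn without crossings in a disc, with the boundary nodes on the circle and everything else inside. Two boundary nodes are \emph{consecutive} if one of the arcs between them contains no other boundary node. A circular planar graph is \emph{critical} if $c\mapsto\Lambda(c)$ is injective. The known facts about such graphs that we need are collected in Theorem \ref{known} in the Appendix. In particular, $c\mapsto\Lambda(c)$ is then an immersion, so the matrices $\ell_e\ell_e^\top$ are linearly independent.

An edge between two boundary nodes is a \emph{boundary edge}. A \emph{core} consists of a connected component of the subgraph on the central nodes, all edges meeting this component, and the boundary nodes at which these edges end. The matrix $\Lambda$ is the sum of the contributions of the cores and of the boundary edges. Hence every core of a critical graph is critical. A critical graph consisting of a single core will be called a \emph{critical core}.

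A \emph{spike} is an edge from a boundary node of degree one to a central node. A critical core has at least three spikes (Lemma \ref{three}), so $n\geq 3$. If $n=3$ it has at most three edges, because $\Lambda$ has only three free entries, and thus it is the star with three edges. In a critical core the maximum principle gives $0<\phi_j<1$ at all central nodes.

Let $s$ be a spike from the boundary node $1$ to the central node $x$. \emph{Contracting} $s$ gives a circular planar graph $\Gamma'$ in which $x$ is the first boundary node. Quantities belonging to $\Gamma'$ carry a prime. Since $\Lambda$ is determined by $\Lambda'$ and $c_s$, the graph $\Gamma'$ is critical if $\Gamma$ is. Elimination of $x$ yields, for distinct $i,j\neq 1$,
\begin{equation}
\label{contract}
w'_{ij}=w_{ij}-\frac{w_{i1}w_{1j}}{\sigma},\qquad
w'_{1j}=\frac{c_sw_{1j}}{\sigma},\qquad
\sigma:=c_s-\sum_{j\neq1}w_{1j}=\frac{c_s^2}{c_s+\Lambda'_{11}}>0 .
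\end{equation}

\subsection{Two lemmas on critical cores}
The first lemma refines the boundary spike formula of \cite{cim}, which is \eqref{spike} below. The identity \eqref{difference} is a discrete relative of Alessandrini's identity \cite{alessandrini}. For ordered sets $P,Q$ of boundary nodes write $W(P;Q)=(w_{pq})_{p\in P,q\in Q}$. Furthermore, $w_{P1}$ is the column vector $(w_{p1})_{p\in P}$ and $w_{1Q}$ is the row vector $(w_{1q})_{q\in Q}$.

\begin{lemma}
\label{spikelemma}
Consider a critical core with a spike $s$ at node $1$. There are disjoint nonempty sets $P,Q\subset\{2,\cdots,n\}$, not depending on $c$, such that for every $c$ the matrix $W:=W(P;Q)$ is invertible and
\begin{equation}
\label{spike}
c_s=\sum_{j\neq1}w_{1j}+w_{1Q}W^{-1}w_{P1}.
\end{equation}
Define $u,v\in\mR^n$ by $u_1=v_1=1$, $u_P^\top=-w_{1Q}W^{-1}$, $v_Q=-W^{-1}w_{P1}$, all other entries being zero. Then:
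\begin{enumerate}
\item[(a)] $u_p\neq0$ for all $p\in P$, and $v_q\neq0$ for all $q\in Q$.
\item[(b)] If $i,j$ are consecutive, then $u_iu_j\leq0$ and $v_iv_j\leq0$.
\item[(c)] If $p\in P$ and $q\in Q$ are consecutive, then $(W^{-1})_{qp}\neq0$.
\item[(d)] For any second vector of conductances $\tilde c$, with corresponding $\tilde w_{ij}$ and $\tilde v$,
\begin{equation}
\label{difference}
\tilde c_s-c_s=\sum_{i<j}(\tilde w_{ij}-w_{ij})(u_i-u_j)(\tilde v_i-\tilde v_j).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
By Theorem \ref{known} some circular pair $(P;Q)$ is connected in $\Gamma$ but not in $\Gamma'$. Choose one of minimal size $k$. A connection that uses node $1$ survives the contraction, so $1\notin P\cup Q$. For every $c$ the matrix $W$ is invertible, whereas
\[
W':=W'(P;Q)=W-\sigma^{-1}w_{P1}w_{1Q}
\]
is singular. Hence $\sigma=w_{1Q}W^{-1}w_{P1}$, which is \eqref{spike}. Moreover $W'$ has rank $k-1$, the vectors $u_P,v_Q$ are nonzero, and $u_P^\top W'=0$, $W'v_Q=0$.

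(a) Let $P_0$ be the support of $u_P$. The rows $P_0$ are independent in $W$ and dependent in $W'$. So there is $Q_0\subset Q$ with $\det W(P_0;Q_0)\neq0=\det W'(P_0;Q_0)$. The circular pair $(P_0;Q_0)$ is then connected in $\Gamma$ but not in $\Gamma'$, and minimality gives $P_0=P$. The argument for $v$ is the same.

(b) By Cramer's rule, if a matrix with $m+1$ rows and $m$ columns has rank $m$ and nonnegative maximal minors, then successive entries of a vector in its left kernel have product $\leq 0$. For $i,j\in P$ apply this to $k-1$ independent columns of $W'$. If $1$ is consecutive to a node of $P$, then $P\cup\{1\}$ and $Q$ lie on disjoint arcs. In that case apply it to $W(P\cup\{1\};Q)$, with rows in circular order, whose left kernel contains the restriction of $u$. In both cases the minors are nonnegative by Theorem \ref{known}. For all other consecutive pairs $u_iu_j=0$. The argument for $v$ is the same.

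(c) The pair $(p,q)$ is $(p_1,q_1)$ or $(p_k,q_k)$. Removing the corresponding path from a connection of $(P;Q)$ leaves a connection of the remaining nodes. So the complementary minor of $W$ is nonzero.

(d) Write $\Delta$ for the difference between quantities with and without tilde. The right-hand side of \eqref{difference} equals
\[
\sum_{j\neq1}\Delta w_{1j}-u_P^\top\Delta w_{P1}-\Delta w_{1Q}\,\tilde v_Q-u_P^\top\Delta W\,\tilde v_Q .
\]
Since $u_P^\top\Delta W\tilde v_Q=-u_P^\top\tilde w_{P1}+w_{1Q}\tilde v_Q$, the last three terms add up to $u_P^\top w_{P1}-\tilde w_{1Q}\tilde v_Q=\tilde\sigma-\sigma$.
\end{proof}

Two consequences will be used below. First, \eqref{difference} says that $\tilde c_s-c_s=u^\top(\tilde\Lambda-\Lambda)\tilde v$. Letting $\tilde c\to c$ and using \eqref{dLambda} gives
\begin{equation}
\label{dual}
(\ell_s^\top u)(\ell_s^\top v)=1,\qquad (\ell_e^\top u)(\ell_e^\top v)=0\quad\mbox{for } e\neq s .
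\end{equation}
Second, if $n\geq4$ then there are distinct nodes $k,l\neq1$ that do not consist of one node of $P$ and one node of $Q$. For these
\begin{equation}
\label{missing}
(u_k-u_l)(\tilde v_k-\tilde v_l)=0\quad\mbox{for all } c,\tilde c .
\end{equation}
Thus $w_{kl}$ is not needed to recover $c_s$. This is what distinguishes larger cores from the star with three edges.

The second lemma shows that the voltage across any edge can be steered from every set of boundary nodes that meets all consecutive pairs.

\begin{lemma}
\label{dipole}
In a critical core, for every $c$ and every edge $e$, the vector $\ell_e$ is nonzero at two consecutive boundary nodes.\end{lemma}

\begin{proof}
If $e$ ends at a boundary node, then all entries of $\ell_e$ are nonzero, because $0<\phi_j<1$ at central nodes. So let $e$ have central head $a$ and central tail $b$. Define $\psi=L_{CC}^{-1}(\be_a-\be_b)$ on the central nodes, and $\psi=0$ on the boundary nodes. By symmetry of $L_{CC}$,
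\begin{equation}
\label{flux}
\ell_e(j)=\phi_j(a)-\phi_j(b)=\sum_{x\sim j}c_{jx}\psi(x),
\end{equation}
where the sum is over the neighbors of $j$. The vector $\ell_e$ is nonzero and its entries sum to zero, so $\psi$ takes both signs. By the maximum principle every connected component of $X_+:=\{\psi>0\}$ contains $a$. Thus $X_+$ is connected and contains $a$. Likewise $X_-:=\{\psi<0\}$ is connected and contains $b$.

We claim that $\ell_e$ has at least three nonzero entries. Take a counterexample with the fewest central nodes. By Lemma \ref{three} there is a spike at a node $j$ with $\ell_e(j)=0$. Its central end $x$ has $\psi(x)=0$ by \eqref{flux}. Hence $x\neq a,b$ and $(L\psi)(x)=0$. Contract this spike and keep only the core containing $e$. This core is critical and contains $X_+\cup X_-$, and its function $\psi$ is the restriction of the old one. The sum \eqref{flux} is zero at the new boundary node $x$ and is unchanged at the others. This is a smaller counterexample, which proves the claim.

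After reversing $e$ if necessary, there are therefore distinct $i,k,l$ with $\ell_e(i)>0$, $\ell_e(k)>0$, $\ell_e(l)<0$. By \eqref{flux} there is a path from $i$ to $k$ whose inner nodes lie in $X_+$. It cuts the disc into two parts. Since $l$ has a neighbor in $X_-$, all of $X_-$ lies in the part containing $l$. So $\psi\geq0$ on the closure of the other part $\Omega$.

If $\psi$ vanishes at a central node in $\Omega$, then it is harmonic there, and so it vanishes at all neighbors of that node. The central nodes form a connected graph, so this would propagate to an inner node of the path, which is impossible. Hence $\psi>0$ at all central nodes in the closure of $\Omega$. By \eqref{flux}, $\ell_e$ is positive at all boundary nodes on the closed arc of $\Omega$ from $i$ to $k$.
\end{proof}

\subsection{Nonlinear networks}
As in \cite{sbh}, give each edge $e$ a co-content function $G_e$, with conductance function $g_e=G_e'$. For a vector $Z$ of node potentials put $K(Z)=\sum_eG_e((D^\top Z)_e)$. An edge is called affine if $g_e$ is affine. Up to Theorem \ref{theoremone} we make the following assumption.

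\begin{assumption}
\label{ass}
Each $g_e:\mR\to\mR$ is continuously differentiable, and there are constants with $0<\underline c\leq g_e'\leq\overline c<\infty$.
\end{assumption}

For each vector $z\in\mR^n$ of boundary potentials, $K$ then has a unique minimizer $Z(z)$ with these boundary values. It is characterized by Kirchhoff's current law at the central nodes, and it is a $C^1$ function of $z$. Write
\[
y_e(z):=(D^\top Z(z))_e,\qquad c_e(z):=g_e'(y_e(z)),\qquad \widehat K(z):=K(Z(z)).
\]
Implicit differentiation gives, as in \cite{sbh},
\begin{equation}
\label{linearize}
\frac{\partial Z}{\partial z_j}=\phi_j,\qquad
\frac{\partial y_e}{\partial z}=\ell_e,\qquad
\frac{\partial^2\widehat K}{\partial z^2}=\Lambda,
\end{equation}
with the right-hand sides evaluated at $c(z)$.

\begin{definition}
A function of $z$ is \emph{pairwise} if it has the form $\sum_{i<j}\widehat G_{ij}(z_i-z_j)$. The network is \emph{Kron reducible} if $\widehat K$ is pairwise.
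\end{definition}

This is the conclusion of the main theorems of \cite{sbh}, except that nothing is required of the functions $\widehat G_{ij}$.

Let $\Phi$ be a $C^2$ function that is invariant under a common shift of all $z_i$. Then $\Phi$ is pairwise if and only if each $\partial_i\partial_j\Phi$, $i\neq j$, depends only on $(z_i,z_j)$, and hence only on $z_i-z_j$. Necessity follows by taking mixed differences. For sufficiency, subtract second antiderivatives of these functions; the remainder is shift invariant with zero Hessian, and so it is pairwise. Thus Kron reducibility means that
\begin{equation}
\label{pairwise}
w_{ij}(c(z))=\widehat w_{ij}(z_i-z_j),\qquad i\neq j,
\end{equation}
for functions $\widehat w_{ij}$ of one variable. By Assumption \ref{ass} these are continuous and bounded.

\begin{lemma}
\label{split}
For each core $X$ of a circular planar graph let $\Phi_X$ be a shift invariant $C^2$ function of the potentials at the boundary nodes of $X$. If $\sum_X\Phi_X$ is pairwise, then so is each $\Phi_X$. In particular, a circular planar network is Kron reducible if and only if all its cores are.
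\end{lemma}

\begin{proof}
Two cores share at most two boundary nodes. Otherwise, contracting their central nodes and adding a node outside the disc would give a planar drawing of $K_{3,3}$. So for distinct $i,j,k$ at most one of the functions $\partial_i\partial_j\Phi_X$ can depend on $z_k$. Their sum does not depend on $z_k$, and hence none of them does.
\end{proof}

\subsection{Conductance functions with bounded slopes}
We start with the smallest core. The conductance functions are only $C^1$, so we argue directly instead of differentiating a functional equation as in \cite{adler}.

\begin{proposition}
\label{star}
Under Assumption \ref{ass}, a Kron reducible star with three edges has only affine edges.
\end{proposition}

\begin{proof}
Let $I_i$ be the current from node $i$ to the center, so that $I_1+I_2+I_3=0$. Regard the slope $c_i$ of the $i$-th edge as a function of $I_i$. Put $V_1=z_1-z_3$ and $V_2=z_2-z_3$. Both $(I_1,I_2)$ and $(V_1,V_2)$ are global coordinates for the states of the star, up to a common shift of the potentials. Condition \eqref{pairwise} reads
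\begin{equation}
\label{kennelly}
\widehat w_{ij}(z_i-z_j)=\frac{c_ic_j}{c_1+c_2+c_3}.
\end{equation}

Suppose first that two of the slopes, say $c_2$ and $c_3$, have limits at both $+\infty$ and $-\infty$. Fix $I_1$ and let $I_2\to+\infty$. Then $z_2-z_3\to+\infty$, and
\[
\lim_{t\to+\infty}\widehat w_{23}(t)=\frac{c_2(+\infty)c_3(-\infty)}{c_1(I_1)+c_2(+\infty)+c_3(-\infty)} .
\]
The left-hand side does not depend on $I_1$, so $c_1$ is constant. Now all three slopes have limits, and the same argument applies to $c_2$ and $c_3$.

Otherwise two of the slopes, say $c_1$ and $c_2$, each fail to have a limit at some end. Then both have local maxima and local minima. Take a state where $c_1$ has a local maximum and $c_2$ a local minimum, and measure all currents and potentials from this state. By \eqref{kennelly},
\[
\Phi:=\log c_1(I_1)-\log c_2(I_2)=\log\widehat w_{13}(V_1)-\log\widehat w_{23}(V_2).
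\]
This function has a local maximum at the origin, and so has each of the four terms, taken with its sign. Hence near the origin $\Phi$ does not decrease if one coordinate of either pair is set to zero while its partner is kept fixed.

Start from $(I_1,I_2)=(t,0)$ with small $t>0$. Node $2$ is then at the potential of the center, and node $3$ is below it, so $V_2>0$. Setting $V_2$ to zero lowers $z_2$. This lowers the potential of the center and raises $I_1$ to a value $\tau(t)>t$. Next set $I_2$ to zero. It follows that $c_1(\tau(t))\geq c_1(t)$.

The function $\tau$ is continuous and $\tau(0)=0$. So for small $t_0>0$ there are $t_0>t_1>\cdots>0$ with $\tau(t_{\nu+1})=t_\nu$. Their limit is a fixed point of $\tau$, and hence is $0$. Thus $c_1(t_0)\geq c_1(0)$, and equality holds. The same reasoning applies to $t<0$, and with the roles of nodes $1$ and $2$ exchanged. So $c_1$ and $c_2$ are constant near $0$.

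Let $R$ be the product, in the coordinates $(I_1,I_2)$, of the largest open intervals around $0$ on which $c_1$ and $c_2$ are constant. If a function $f_1(\xi_1)+f_2(\xi_2)$ is constant on a connected open set, then $f_1$ and $f_2$ are constant on the projections of that set. Hence $\Phi$ is constant on the smallest rectangle $R'\supset R$ in the coordinates $(V_1,V_2)$. Then $c_1,c_2$ are constant on the projections of $R'$ to the axes $I_1,I_2$, and so $R'=R$.

If $R$ were not the whole plane, its boundary would contain an arc on which $I_1$ or $I_2$ is constant. Along such an arc both $V_1$ and $V_2$ are strictly monotone, so it cannot lie in the boundary of $R'$. Hence $c_1$ and $c_2$ are constant, contrary to their having no limits. So only the first case occurs.
\end{proof}

The next proposition is the main step. The idea is to move one boundary potential in such a way that the functions $\widehat w_{ij}$ hardly change. Lemma \ref{chord} shows that this can be arranged by a choice of the other potentials. By criticality the slopes inside the network then hardly change either. The two lemmas above ensure that enough potentials remain free to give any chosen edge any chosen voltage during this move.

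\begin{proposition}
\label{main}
Let a network on a critical core with $n\geq4$ satisfy Assumption \ref{ass} and be Kron reducible. Let $s$ be a spike from node $1$ to the central node $x$. Then all functions $\widehat w_{1j}$ are constant, and all edges from $x$ to boundary nodes are affine.
\end{proposition}

\begin{proof}
The vector $c(z)$ stays in the compact cube $\underline c\leq c_e\leq\overline c$. So continuous functions of $c(z)$ are bounded, and those without zeros on the cube are bounded away from zero. Below, $C$ and $\delta$ denote positive constants that do not depend on $z$. Let $P,Q,u,v$ be as in Lemma \ref{spikelemma}.

\smallskip
\emph{Step 1: the spike is affine.}
Orient $s$ so that $y_s=Z_x-z_1$. By \eqref{linearize}, $\partial y_s/\partial z_j=\phi_j(x)\in[\delta,1]$ for $j\neq1$. Take $k,l$ as in \eqref{missing}, and fix $y\in\mR$, $h\neq0$ and $\varepsilon>0$. Put $z_k=0$. By Lemma \ref{chord} choose the $z_j$, $j\neq k,l$, such that
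\[
|\widehat w_{kj}(h-z_j)-\widehat w_{kj}(-z_j)|\leq\varepsilon .
\]
Then choose $z_l$ such that $y_s(z)=y$.

Apply \eqref{difference} to $c=c(z)$ and $\tilde c=c(z+h\be_k)$. By \eqref{pairwise} only pairs containing $k$ contribute, and by \eqref{missing} the pair $\{k,l\}$ does not. Hence $|g_s'(y+\theta h)-g_s'(y)|\leq C\varepsilon$ for some $\theta\in[\delta,1]$. Letting $\varepsilon\to0$, we find $\theta\in[\delta,1]$ with $g_s'(y+\theta h)=g_s'(y)$.

This holds for all $y$ and $h$. Iterating it with $h$ and with $-h$ shows that a nonempty level set of $g_s'$ meets every closed interval of length $|h|$. So the level set is dense, and $g_s'$ is constant.

\smallskip
\emph{Step 2: the set $S:=\{1\}\cup\{j\neq1\mid\widehat w_{1j}\mbox{ is not constant}\}$ contains no two consecutive nodes.}
Fix $p\in P$, $q\in Q$, $t\in\mR$, $h\neq0$ and $\varepsilon>0$. Put $z_p=0$ and $z_q=-t$. Choose the other $z_j$ such that $|\widehat w_{pj}(h-z_j)-\widehat w_{pj}(-z_j)|\leq\varepsilon$. By Step 1, the identity \eqref{difference} for $c=c(z)$ and $\tilde c=c(z+h\be_p)$ gives
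\[
|u_p\tilde v_q|\,|\widehat w_{pq}(t+h)-\widehat w_{pq}(t)|\leq C\varepsilon .
\]
By Lemma \ref{spikelemma}(a), $|u_p\tilde v_q|\geq\delta$. So $\widehat w_{pq}$ is constant, and $W$ is a constant matrix.

The right-hand side of \eqref{spike} is now a fixed polynomial in the variables $w_{1j}$. By \eqref{pairwise} these range independently over intervals, which have positive length for $j\in S\setminus\{1\}$. The polynomial is constant on the product of these intervals. Hence its first and second derivatives with respect to the $w_{1j}$, $j\in S\setminus\{1\}$, vanish there.

The first derivative with respect to $w_{1j}$ is $1-u_j$ for $j\in P$, it is $1-v_j$ for $j\in Q$, and it is $1$ otherwise. The mixed derivative for $p\in P$, $q\in Q$ is $(W^{-1})_{qp}$. Therefore $S\subset\{1\}\cup P\cup Q$, and
\[
u_p=1,\qquad v_q=1,\qquad (W^{-1})_{qp}=0\qquad\mbox{for } p\in S\cap P,\ q\in S\cap Q .
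\]
Since also $u_1=v_1=1$, the claim follows from Lemma \ref{spikelemma}(b) and (c).

\smallskip
\emph{Step 3: steering.}
Let $F$ be the set of boundary nodes outside $S$. By Step 2 and Lemma \ref{dipole}, the gradient $\nabla_Fy_e$ with respect to the variables $z_j$, $j\in F$, has norm at least $\delta$ for all $e$ and $z$. The vector field $\nabla_Fy_e/|\nabla_Fy_e|^2$ is continuous and bounded. So through each point it has an integral curve defined for all times, and $y_e$ increases at unit rate along this curve. Consequently, for all $e$, $z$ and $y\in\mR$ there is $\bar z$ with
\begin{equation}
\label{steer}
\bar z_j=z_j\ \mbox{ for } j\in S,\qquad y_e(\bar z)=y,\qquad |\bar z-z|\leq|y-y_e(z)|/\delta .
\end{equation}

\smallskip
\emph{Step 4: conclusion.}
Fix $h>0$ such that none of the nonconstant functions $g_e'$ has a period in $(0,h]$. Define
\[
\zeta(z):=Z(z+h\be_1)-Z(z).
\]
By \eqref{linearize} the entries of $\zeta(z)$ lie in $[0,h]$, and its entry at $x$ is at least $\delta h$. By Lemma \ref{chord} there is a sequence $z^\nu$ such that
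\[
\varepsilon_\nu:=\max_{j\neq1}|\widehat w_{1j}(z_1^\nu+h-z_j^\nu)-\widehat w_{1j}(z_1^\nu-z_j^\nu)|
\quad\mbox{satisfies}\quad(1+|z^\nu|)\,\varepsilon_\nu\to0 .
\]
Let $\Sigma_\nu$ be the affine space of all $z$ that agree with $z^\nu$ on $S$. The functions $\widehat w_{1j}$, $j\in F$, are constant. So on all of $\Sigma_\nu$ the matrices $\Lambda(c(z+h\be_1))$ and $\Lambda(c(z))$ differ by at most $C\varepsilon_\nu$. An injective immersion has a Lipschitz inverse on the image of a compact set, and the $\phi_j$ are smooth in $c$. With \eqref{linearize} this gives
\begin{equation}
\label{small}
|c(z+h\be_1)-c(z)|\leq C\varepsilon_\nu,\qquad
\Big|\frac{\partial\zeta}{\partial z}(z)\Big|\leq C\varepsilon_\nu\qquad\mbox{for } z\in\Sigma_\nu .
\end{equation}

Pass to a subsequence for which $\zeta(z^\nu)$ has a limit $\zeta^*$, and put $d=D^\top\zeta^*$. Fix an edge $e$ and $y\in\mR$. Since $y_e$ is Lipschitz, \eqref{steer} provides $\bar z^\nu\in\Sigma_\nu$ with $y_e(\bar z^\nu)=y$ and $|\bar z^\nu-z^\nu|=O(1+|z^\nu|)$. By the second bound in \eqref{small}, also $\zeta(\bar z^\nu)\to\zeta^*$. The first bound, evaluated at $\bar z^\nu$, then yields in the limit
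\[
g_e'(y+d_e)=g_e'(y).
\]
This holds for all $y$, and $|d_e|\leq h$. By the choice of $h$, \emph{every edge with $d_e\neq0$ is affine}. This includes the edges from $x$ to boundary nodes $j\neq1$, because $\zeta^*_x>0=\zeta^*_j$.

Put $\iota_e=g_e'd_e$ for affine edges, and $\iota_e=0$ for the others. In both cases $\iota_e$ is the limit of $g_e(y_e(z^\nu+h\be_1))-g_e(y_e(z^\nu))$. So the currents $\iota_e$ satisfy Kirchhoff's current law at the central nodes. For arbitrary $z\in\mR^n$ and $t\in\mR$, the potentials $Z(z)+t\zeta^*$ produce the currents $g_e(y_e(z))+t\iota_e$, which satisfy this law as well. Hence
\[
Z(z+th\be_1)=Z(z)+t\zeta^* .
\]
Along this line only the voltages of affine edges change. So $c(z)$ does not depend on $z_1$, and by \eqref{pairwise} all $\widehat w_{1j}$ are constant.
\end{proof}

The network can now be stripped one spike at a time. This gives the first main result.

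\begin{theorem}
\label{theoremone}
A network on a critical circular planar graph that satisfies Assumption \ref{ass} is Kron reducible if and only if every edge meeting a central node is affine.
\end{theorem}

\begin{proof}
If these edges are affine, then every core contributes a constant to $w_{ij}$, and \eqref{pairwise} holds.

For the converse use induction on the number of central nodes. By Lemma \ref{split} we may assume that $\Gamma$ is a critical core, and by Proposition \ref{star} that $n\geq4$. Take a spike $s$, say from node $1$ to $x$. By Proposition \ref{main} the quantities $c_s$, $w_{1j}$ and $\sigma$ in \eqref{contract} are constant. For fixed $z_2,\cdots,z_n$ the map $z_1\mapsto Z_x$ is onto $\mR$. So every state of the network on $\Gamma'$ is the restriction of a state of the network on $\Gamma$. By \eqref{contract}, the network on $\Gamma'$ therefore satisfies \eqref{pairwise}.

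By induction all edges meeting a central node of $\Gamma'$ are affine. The remaining edges of $\Gamma$ join $x$ to a boundary node, and these are affine by Proposition \ref{main}.
\end{proof}

\begin{remark}
Merging edges in series or in parallel, and removing central nodes of degree one, preserves Assumption \ref{ass} and changes $\widehat K$ at most by a constant. So the theorem also decides Kron reducibility, under Assumption \ref{ass}, for every graph that these operations turn into a critical circular planar one. The criterion is then applied to the merged edges. This covers all trees, with any choice of boundary nodes.
\end{remark}

\subsection{Analytic conductance functions}
We now drop Assumption \ref{ass}, and work near the rest state under the following hypothesis. It holds for all odd analytic conductance functions with positive slope at zero.

\begin{assumption}
\label{ass2}
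Each $g_e$ is real analytic near $0$, with $g_e(0)=g_e''(0)=0$ and $g_e'(0)>0$.
\end{assumption}

The implicit function theorem defines $Z(z)$ and $\widehat K(z)$ on a small cube around $z=0$. Formula \eqref{linearize}, the criterion \eqref{pairwise} and Lemma \ref{split} remain valid there. We examine the first nonlinear Taylor term, a device known from inverse problems for nonlinear conductors \cite{kang}. This leads to a statement about linear networks.

\begin{proposition}
\label{powers}
Consider a critical core with $n\geq4$, any positive conductances $c$, and an integer $r\geq4$. If the polynomial $\sum_e\beta_e(\ell_e^\top z)^r$ is pairwise, then all $\beta_e$ are zero.
\end{proposition}

\begin{proof}
Use induction on the number of central nodes. By hypothesis and homogeneity there are constants $\gamma_{ij}$ with
\begin{equation}
\label{relation}
\sum_e\beta_e\ell_e(i)\ell_e(j)(\ell_e^\top z)^{r-2}=\gamma_{ij}(z_i-z_j)^{r-2},\qquad i\neq j .
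\end{equation}
The squares $(\ell_e^\top z)^2$ are linearly independent. So are the powers $(\ell_e^\top z)^{r-2}$, as is seen by differentiating $r-4$ times in a direction that is orthogonal to none of the $\ell_e$. Hence
\begin{equation}
\label{nonzero}
\beta_e\ell_e(i)\ell_e(j)\neq0\ \mbox{ for some } e\quad\Longrightarrow\quad\gamma_{ij}\neq0 .
\end{equation}

Take a spike $s$ from node $1$ to $x$, and differentiate \eqref{relation} in the directions $u$ and $v$. By \eqref{dual},
\[
\beta_s\ell_s(i)\ell_s(j)(\ell_s^\top z)^{r-4}=\gamma_{ij}(u_i-u_j)(v_i-v_j)(z_i-z_j)^{r-4}.
\]
All entries of $\ell_s$ are nonzero, so the pair in \eqref{missing} gives $\beta_s=0$. Then $\gamma_{ij}(u_i-u_j)(v_i-v_j)=0$ for all $i\neq j$.

Suppose that $\beta_e\neq0$ and $\ell_e(1)\neq0$. By \eqref{nonzero}, $(u_i-u_j)(v_i-v_j)=0$ for all $i,j$ in the support of $\ell_e$. Taking $i=1$ shows that each other node of the support is a node $p\in P$ with $u_p=1$, or a node $q\in Q$ with $v_q=1$. Both kinds cannot occur, since $(u_p-u_q)(v_p-v_q)=-1$. So $u$ or $v$ is equal to $1$ on the whole support. This contradicts Lemmas \ref{spikelemma}(b) and \ref{dipole}. Hence $\ell_e(1)=0$ whenever $\beta_e\neq0$.

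Now contract $s$. For $e\neq s$ we have $\ell_e(1)=\ell'_e(1)\phi_1(x)$, and $\ell_e(j)=\ell_e'(j)+\ell_e'(1)\phi_j(x)$ for $j\neq1$. So an edge with $\beta_e\neq0$ has $\ell_e'(1)=0$ and $\ell_e'=\ell_e$. Every boundary edge and every core of $\Gamma'$ contains the node $x$. Thus $\ell'_e(1)\neq0$ for all boundary edges of $\Gamma'$, and for all edges of its cores with three boundary nodes. The edges with $\beta_e\neq0$ therefore lie in cores of $\Gamma'$ with at least four boundary nodes. By Lemma \ref{split} and the induction hypothesis there are no such edges.
\end{proof}

Together with the solution for the star with three edges, a special case of the problem solved in \cite{adler} that we rederive for completeness, this gives the second main result.

\begin{theorem}
\label{theoremtwo}
Let a network on a critical circular planar graph satisfy Assumption \ref{ass2}. It is Kron reducible near $z=0$ if and only if each core either has only linear edges, or is a star with three edges whose slopes, as functions of the current, are
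\begin{equation}
\label{family}
c_i(I)=a_i+\frac{(a_i+a_j)(a_i+a_k)}{2(a_1+a_2+a_3)}\big(\cosh(\sqrt\kappa\,I)-1\big),\qquad\{i,j,k\}=\{1,2,3\},
\end{equation}
for some $a_1,a_2,a_3>0$ and $\kappa\in\mR$.
\end{theorem}

\begin{proof}
By Lemma \ref{split} it suffices to consider a critical core. Linear cores are reducible.

Let $n\geq4$, and suppose that some edge is nonlinear. Let $r\geq3$ be the lowest order at which the Taylor coefficients $\beta_e$ of the $G_e$ are not all zero. Assumption \ref{ass2} gives $r\geq4$. The vector $Z(z)$ differs by $O(|z|^{r-1})$ from the solution of the linear network with conductances $c(0)$. The quadratic part of $K$ is stationary in the central potentials at that solution. Hence
\[
\widehat K(z)=\widehat K(0)+\tfrac12z^\top\Lambda z+\sum_e\beta_e(\ell_e^\top z)^r+O(|z|^{r+1}).
\]
If $\widehat K$ were pairwise near $0$, then so would be its Taylor term of degree $r$. This contradicts Proposition \ref{powers}.

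Let $n=3$, and let a dot denote differentiation with respect to the current. From $\partial I_i/\partial z_j=\Lambda_{ij}$ one finds that $\partial w_{12}/\partial z_3$, $\partial w_{13}/\partial z_2$ and $\partial w_{23}/\partial z_1$ vanish if and only if
\begin{equation}
\label{FE}
\dot c_1(c_2+c_3)+\dot c_2(c_1+c_3)+\dot c_3(c_1+c_2)=0\quad\mbox{on } I_1+I_2+I_3=0 .
\end{equation}
Put $a_i=c_i(0)$, $b_i=a_j+a_k$, $b=b_1+b_2+b_3$ and $\chi_i=b_i(c_i-a_i)$. Note that $\dot c_i(0)=0$. For $I_3=0$, equation \eqref{FE} says that $(c_1(t)+a_3)/(c_2(-t)+a_3)$ is constant, that is, $\chi_1(t)=\chi_2(-t)$. The same holds for the other pairs, so all $\chi_i$ are equal to one even function $\chi$.

Differentiating \eqref{FE} at $(t,-t-\varepsilon,\varepsilon)$ with respect to $\varepsilon$ at $\varepsilon=0$ gives, with $\lambda=\ddot\chi(0)$,
\[
(b_1b_2+\chi)\ddot\chi=\dot\chi^2+\lambda b_1b_2+\lambda\frac{b_1+b_2}{b_3}\chi,\qquad\chi(0)=\dot\chi(0)=0 .
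\]
The unique solution is $\chi(t)=b_1b_2b_3\,b^{-1}(\cosh(\sqrt\kappa\,t)-1)$ with $\kappa=\lambda b/(b_1b_2b_3)$. This is \eqref{family}.

Conversely, write \eqref{family} as $c_i=B_i+A_i\cosh(\sqrt\kappa I_i)$, with $A_i=b_jb_k/b$ and $B_i=a_i-A_i$. The left-hand side of \eqref{FE} is then
\[
\sqrt\kappa\sum_i\big(A_i(B_j+B_k)-A_jA_k\big)\sinh(\sqrt\kappa I_i).
\]
It vanishes because $B_j+B_k=b_i^2/b=A_jA_k/A_i$.
\end{proof}

\section{Application to resistor and memristor networks}
\label{sec3}
\subsection{Nonlinear resistor networks}
Consider a resistor network on a critical circular planar graph that satisfies Assumption \ref{ass}. The integrability conditions of \cite{sbh} imply Kron reducibility. So by Theorem \ref{theoremone} they fail as soon as one resistor at a central node is not affine, however the other resistors are chosen.

Theorem \ref{theoremtwo} covers many common characteristics that violate Assumption \ref{ass}. For positive multiples of $\sinh V$, $\tanh V$, $V+V^3$ and $\sin V$, the slope is a nonconstant algebraic function of the current, so it is not of the form \eqref{family}. Under the hypotheses of Theorem \ref{theoremtwo}, one such edge at a central node therefore excludes Kron reduction on every neighborhood of the rest state. The last characteristic describes lossless power lines with fixed voltage magnitudes.

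The following examples show the role of the hypotheses of Theorem \ref{theoremone}.

\begin{example}[The lower bound on the slopes]
Give a star with three edges the circle pattern characteristics \cite{bobspr,bms}
\[
g_i(V)=2\arctan\Big(\tan\frac{\theta_i}{2}\tanh\frac V2\Big),\qquad0<\theta_i<\pi,\quad\theta_1+\theta_2+\theta_3=2\pi .
\]
The slopes are $(\cos I-\cos\theta_i)/\sin\theta_i$. This is \eqref{family} with $\kappa=-1$ and $a_i=\tan(\theta_i/2)$. By analyticity the star is Kron reducible on all of $\mR^3$. Its slopes are positive and bounded, but tend to zero as $|V|\to\infty$.
\end{example}

\begin{example}[Criticality]
Take central nodes $a,b$, unit resistors on the edges $1a$, $2b$, $3a$, $3b$, and any convex co-content $G$ on the edge $ab$. This bridge is circular planar and has no edges in series or in parallel, but it is not critical. Minimizing separately over $Z_a+Z_b$ and $y=Z_a-Z_b$ gives
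\[
\widehat K(z)=\tfrac18(z_1+z_2-2z_3)^2+\min_y\Big[\tfrac14(z_1-z_2-y)^2+\tfrac14y^2+G(y)\Big].
\]
The first term is a shift invariant quadratic, and the second depends only on $z_1-z_2$. So the network is Kron reducible for every $G$.
\end{example}

\begin{example}[Reducible networks without affine edges]
For $0<\rho<1$ let
\[
P_\rho(V)=\frac{1-\rho^2}{1-2\rho\cos V+\rho^2},\qquad g(V)=\int_0^VP_\rho(t)\,dt .
\]
Join each of $n$ boundary nodes $j$ to each of $n$ central nodes $x_1,\cdots,x_n$. Let the current from $x_m$ to $j$ be $g(Z_{x_m}-z_j)-2\pi m/n$. Assumption \ref{ass} holds and no edge is affine. For $n\geq3$ the graph is not circular planar.

Put $\xi_j=\xi e^{-\mathrm{i}z_j}$ and
\[
B(\xi)=\prod_{j=1}^n\frac{\xi_j-\rho}{1-\rho\xi_j},\qquad
p_j(\xi)=\frac{(1-\rho^2)\xi_j}{(\xi_j-\rho)(1-\rho\xi_j)} .
\]
For $\xi=e^{\mathrm{i}t}$ one has $B=\exp(\mathrm{i}\sum_jg(t-z_j))$ and $p_j=P_\rho(t-z_j)$. Moreover $\xi B'/B=\sum_jp_j$. By Kirchhoff's current law the numbers $e^{\mathrm{i}Z_{x_m}}$ are the $n$ roots of $B=1$. Hence $w_{jk}$, which is the sum of $p_jp_k/\sum_lp_l$ over these roots, is the sum of the residues of $p_jp_k/(\xi(B-1))$ on the unit circle.

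If the $z_l$ are distinct modulo $2\pi$, then the only other poles are simple ones at $\rho e^{\mathrm{i}z_j}$ and $\rho e^{\mathrm{i}z_k}$, where $B=0$. There is no residue at infinity. By the residue theorem and continuity,
\[
w_{jk}=\frac1{2\pi}\int_0^{2\pi}P_\rho(t-z_j)P_\rho(t-z_k)\,dt=P_{\rho^2}(z_j-z_k).
\]
So the network is Kron reducible. The computation is an instance of quadrature on the level set of a Blaschke product, cf.\ \cite{clark}.
\end{example}

\subsection{Memristor networks}
For flux-controlled memristors, as considered in \cite{sbh}, the node variables are fluxes and $g_e$ gives the charge of an edge as a function of its flux. The slope $g_e'$ is the memductance. Assumption \ref{ass} then has a direct physical meaning: each memductance varies continuously between a positive `off' value and a finite `on' value. An affine edge has constant memductance, and is an ordinary resistor.

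By Theorem \ref{theoremone}, such a network on a critical circular planar graph has an equivalent memristor network on its boundary nodes if and only if every element with nonconstant memductance already joins two boundary nodes.

\section{Outlook}
\label{sec4}
The argument for Theorem \ref{theoremone} combines two descriptions of the Hessian of $\widehat K$. Criticality says that this Hessian determines the slopes of all edges. Kron reducibility says that each off-diagonal entry depends on one potential difference only. Together they allow a boundary potential to be moved with almost no change of the slopes, and this forces the edges affected by the move to be affine.

The upper bound on the slopes in Assumption \ref{ass} is not part of the definition of a nonlinear network in \cite{sbh}. We have used it for compactness, and we do not know whether it can be removed. In particular, networks of exponential diodes are covered by neither theorem. It is natural to ask whether, among smooth conductance functions on $\mR$ with positive slopes, there is any reducible critical core with $n\geq4$ whose boundary behavior is nonlinear.

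For graphs that are not critical or not circular planar, the examples show that a classification must contain nontrivial families. It would also be useful to have a quantitative form of Theorem \ref{theoremone}, bounding the error of the best reduced network from below in terms of the nonlinearity of the edges.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{lemma}{0}
We first state the results on linear networks from \cite{cgv,cim} that were used; see also \cite{cm}. A \emph{circular pair} $(P;Q)=(p_1,\cdots,p_k;q_1,\cdots,q_k)$ consists of distinct boundary nodes such that $p_1,\cdots,p_k,q_k,\cdots,q_1$ are in circular order. It is \emph{connected} if there are disjoint paths from $p_i$ to $q_i$, $i=1,\cdots,k$, all of whose inner nodes are central. The \emph{medial graph} is a system of curves (`strands') in the disc, with one crossing for each edge and two ends next to each boundary node. Its regions correspond to the nodes and the faces of the graph.

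\begin{theorem}
\label{known}
Let $\Gamma$ be a connected circular planar graph.
\begin{enumerate}
\item For all positive conductances and every circular pair, $\det W(P;Q)\geq0$. The inequality is strict if and only if the pair is connected.
\item The following are equivalent: (i) $c\mapsto\Lambda(c)$ is injective; (ii) deleting any edge, or contracting any edge that is not a boundary edge, destroys the connectedness of some circular pair; (iii) every strand is a simple arc with its ends on the circle, and two strands cross at most once.
\item If these conditions hold, then $c\mapsto\Lambda(c)$ is a smooth embedding.
\end{enumerate}
\end{theorem}

The next lemma is a form of the result on empty boundary triangles in \cite{cm}. We include a proof.

\begin{lemma}
\label{three}
A critical core has at least three spikes.
\end{lemma}

\begin{proof}
Every strand has a crossing, since there are no isolated nodes. For an end $a$ of a strand let $\pi(a)$ be the first crossing on it. Let $b$ be an end of the other strand through $\pi(a)$. Call the sector bounded by the two half-strands from $\pi(a)$ to $a$ and $b$, and by an arc of the circle, a \emph{wedge}. Each side of each strand contains a wedge.

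Consider a wedge that is minimal under inclusion. If $\pi(b)\neq\pi(a)$, then the strand that enters the wedge at $\pi(b)$ cannot leave it through either half-strand. So it ends on the arc and cuts off a smaller wedge. A strand lying entirely inside the wedge would also give a smaller wedge. Thus a minimal wedge is a region with a single crossing on its border. Since there are no boundary edges, it corresponds to a boundary node of degree one, that is, to a spike.

It follows that there are at least two minimal wedges. Suppose there are exactly two. Then every strand separates them, and so has one end on each of the two arcs of the circle between them. Choosing $a$ and $b$ on the same arc gives a wedge that contains neither of them. This wedge contains a third minimal wedge.
\end{proof}

\begin{lemma}
\label{chord}
Let $f_1,\cdots,f_m:\mR\to\mR$ be bounded and continuous, let $h\neq0$, and let $\varepsilon>0$. Then there are $t_1,\cdots,t_m$ with
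\[
\big(1+\max_j|t_j|\big)\,\max_j|f_j(t_j+h)-f_j(t_j)|\leq\varepsilon .
\]
\end{lemma}

\begin{proof}
Put $\Delta_j(t)=f_j(t+h)-f_j(t)$. If $\Delta_j$ has a zero, let $t_j$ be such a zero. Each of the remaining $\Delta_j$ has constant sign, and its integral over any bounded interval is at most $2|h|\sup|f_j|$ in absolute value. So the sum $\Delta$ of the absolute values of the remaining functions is integrable, and $\liminf_{t\to\infty}t\Delta(t)=0$. Take all remaining $t_j$ equal to a large $t$ for which $t\Delta(t)$ is sufficiently small.
\end{proof}

\end{document}
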